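\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\eps}{\epsilon_M}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{\Large\bf On the price of speed in the backward stable evaluation of Chebyshev polynomials of the first kind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much stability must be given up when the Chebyshev polynomial $T_N(x)$, $x\in[-1,1]$, is evaluated as fast as possible. We consider algorithms with real constants and without branching or division, and their worst-case backward stability constant $L$, to first order in the standard model of rounding. For $2\le N\le 2^p$, the least $L$ attainable in multiplicative depth $p$ is shown to be of exact order $2^p/(2^p-N+1)$. For $N=2^p$, every algorithm with the minimal number $p$ of nonscalar multiplications has $L\ge N^2/1024$, whereas $(1+o(1))p$ such multiplications suffice for $L=N^{o(1)}$.
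\end{abstract}

\section{Introduction}
The Chebyshev polynomials of the first kind are defined by $T_n(\cos\theta)=\cos n\theta$. They obey the doubling formula
\begin{equation}\label{double}
T_{2n}(x)=2T_n^2(x)-1,
\end{equation}
so a polynomial of degree $N=2^p$ is reached after only $p$ squarings.

Rounding errors in Chebyshev recurrences are a classical subject (see \cite{ell}, \cite{gen}). Smoktunowicz, Smoktunowicz and Pawelec \cite{ssp} studied backward stability with respect to $x$, in the form
\begin{equation}\label{stab}
|\tilde T_N(x)-T_N(x)|\le \eps\,L\,C_N(x)+O(\eps^2),\qquad C_N(x)=|T_N(x)|+|xT_N'(x)|.
\end{equation}
Here $\tilde T_N(x)$ is the computed value and $\eps$ is the machine precision. They proved (\ref{stab}) with $L=O(N^2)$ for the three-term recurrence, and with $L=N^2$ for repeated doubling. Hrycak and Schmutzhard later refined the analysis of the recurrence \cite{hs1} and gave a scheme with absolute error $O(N\eps)$ \cite{hs2}. All these results concern particular algorithms.

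Doubling is optimal in two senses: no algorithm has fewer multiplications, and none has fewer successive rounds of multiplications. (The latter is a principal cost in encrypted arithmetic, see \cite{ckks}.) We ask \emph{how much of the constant $N^2$ is forced by either kind of optimality}. Conflicts between speed and stability are known for other problems (see Miller \cite{mil}, Demmel \cite{dem}) and for particular fast schemes for general polynomials (see \cite{ak}). We know of no earlier lower bound of this kind for $T_N$. First we fix the class of algorithms.

\begin{definition}\label{def1}
An algorithm for $T_N$ is a straight-line program with input $x$, real constants and operations $+,-,\times$, whose output in exact arithmetic is the polynomial $T_N$. A multiplication is nonscalar if neither factor is one of the constants. The input and the constants have level $0$. The level of any other quantity is the larger of the levels of its operands, plus $1$ in the case of a nonscalar multiplication. The depth is the level of the output.
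\end{definition}

As in \cite{ssp}, the result of the $\nu$th operation is multiplied by $1+\eps\xi_\nu$, with arbitrary $|\xi_\nu|\le1$. The input, the constants and multiplications by $\pm2^k$ are exact. Terms of order $\eps^2$, which depend on $N$, are neglected. Thus a quantity with exact value $f$ is computed as $f+\eps\dot f$, where the \emph{error} $\dot f$ is linear in the $\xi_\nu$ (cf. \cite{stu}). We write the error of the output as $\sum_\nu\xi_\nu g_\nu(x)$, where the $g_\nu$ are polynomials.

\begin{definition}\label{def2}
The stability constant $L(W)$ of an algorithm $W$ is the least $L$ for which (\ref{stab}) holds in this model, that is, the least $L\le\infty$ such that
\[
\sum_\nu|g_\nu(x)|\le L\,C_N(x)\quad\mbox{for all }x\in[-1,1].
\]
\end{definition}

In this setting we obtain the following answers.
\begin{description}
\item[(A)] For $2\le N\le2^p$, the infimum of $L(W)$ over all algorithms of depth at most $p$, of any size, lies between two positive absolute multiples of
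\[
\frac{2^p}{2^p-N+1}.
\]
For $N=2^p$ it is therefore of order $N$ in depth $p$, and of order $1$ in depth $p+1$.
\item[(B)] For $N=2^p$, every algorithm with $p$ nonscalar multiplications has $L(W)\ge N^2/1024$. On the other hand, $L(W)=N^{o(1)}$ is attained with $p+O(\sqrt p\,\log^2p)$ nonscalar multiplications.
\end{description}
The lower bounds refer to Definitions \ref{def1}--\ref{def2}. They do not cover branching, division, or exact splittings of products in IEEE arithmetic. The upper bounds come from three algorithms, for which we continue the numbering of \cite{ssp}.

\begin{itemize}
\item {\bf Algorithm II (Doubling, \cite{ssp})}\\
Apply (\ref{double}) $p$ times.
\item {\bf Algorithm V (Prescribed depth)}\\
Raise a $2\times2$ matrix to the power $N$. Spend the spare degree $2^p-N$ on one factor that cancels the early errors of all the other factors.
\item {\bf Algorithm VI (Few multiplications)}\\
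Double the degree by a two-step recurrence with one multiplication per step. Correct its errors only once per long block of steps.
\end{itemize}

Section 2 collects the facts we need about $T_N$ and $C_N$. Section 3 contains the two lower bounds. In Section 4 we specify Algorithms V and VI and estimate their errors.

\section{Preliminaries}
We assume $N\ge2$ and $x=\cos\theta$, $0\le\theta\le\pi$. From now on all constants implied by $O(\cdot)$ are absolute. Since $T_N'(x)=N\sin N\theta/\sin\theta$, we have
\begin{equation}\label{C1}
C_N(x)\ge|\cos N\theta|+N|x|\,|\sin N\theta|.
\end{equation}
By \cite[Theorems 1 and 2]{ssp},
\begin{equation}\label{C2}
C_N(x)\ge1\quad\mbox{for even $N$ and }x\in[-1,1].
\end{equation}
The points $u_i=\cos(i\pi/N)$, $0<i<N$, are called the \emph{interior extrema} of $T_N$. There $C_N(u_i)=1$, so
\begin{equation}\label{ext}
\sum_\nu|g_\nu(u_i)|\le L(W).
\end{equation}
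Up to a factor $\pm2^k$, the output is the result of a rounded operation, and for that operation $g_\nu=T_N$. Hence always $L(W)\ge1$.

We shall use Markov's inequality $\max|f'|\le(\deg f)^2\max|f|$ on $[-1,1]$, and the following consequence of discrete orthogonality (see \cite{riv} for both tools).

\begin{lemma}\label{quad}
Let $n\ge2$, $u_i=\cos(i\pi/n)$ and $\omega_i=\frac2n(1-u_i^2)$ for $0<i<n$. Then $\sum_i\omega_i=1$. If $f=\mu T_n+H$ with $\deg H\le n-3$, then
\[
\sum_{i=1}^{n-1}(-1)^i\omega_if(u_i)=\mu .
\]
\end{lemma}

\begin{proof}
We have $\sum_i\sin^2(i\pi/n)=n/2$ and $T_n(u_i)=(-1)^i$, so it remains to consider $f=H$. The sum $\sum_{i=0}^n(-1)^iF(\cos(i\pi/n))$, with its two end terms halved, vanishes for $F=T_0,\ldots,T_{n-1}$. Hence it vanishes for $F=(1-x^2)H$.
\end{proof}

Two rules for first-order errors will be used often. An operation whose exact result is zero commits no new error. The error of one factor has no effect on a product if the exact value of the other factor is zero.

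\section{Lower bounds for $L(W)$}
In both proofs below we take $\xi_\nu=0$ for all operations other than nonscalar multiplications.

\begin{theorem}\label{tw1}
Let $2\le N\le2^p$ and $D=2^p-N$. Every algorithm $W$ for $T_N$ of depth at most $p$ satisfies
\begin{equation}\label{low1}
L(W)\ge\frac{2^p}{12(D+1)}.
\end{equation}
If $N=2^p$, then also $L(W)\ge N/4-1$.
\end{theorem}

\begin{proof}
Fix $1\le k\le p$. Put $\xi_\nu=1$ for the nonscalar multiplications of level $k$, and $\xi_\nu=0$ otherwise. We claim that for $l\ge k$ every quantity $f$ of level at most $l$ satisfies
\begin{equation}\label{euler}
\deg(\dot f-2^{l-k}f)\le2^l-2^{k-1}.
\end{equation}
If $f$ has level less than $l$, then $f$ and $\dot f$ have degree at most $2^{l-1}$, and (\ref{euler}) holds. The inequality is preserved by linear combinations. It remains to consider a nonscalar product $f=ab$ of level $l$. For $l=k$ we have $\dot f=f$. For $l>k$,
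\[
\dot f-2^{l-k}f=(\dot a-2^{l-1-k}a)\,b+a\,(\dot b-2^{l-1-k}b),
\]
which by induction has degree at most $(2^{l-1}-2^{k-1})+2^{l-1}$. This proves (\ref{euler}).

Let $G_k$ be the sum of the $g_\nu$ over the nonscalar multiplications of level $k$. For the output, (\ref{euler}) reads
\[
\deg(G_k-2^{p-k}T_N)\le2^p-2^{k-1}.
\]
Let $k_0$ be the least integer with $2^{k_0-1}\ge D+3$. For $k\ge k_0$ the last degree is at most $N-3$. If $k_0\le p$, then Lemma \ref{quad} and (\ref{ext}) give
\[
2^{p-k_0+1}-1=\sum_{k=k_0}^p2^{p-k}=\sum_{i=1}^{N-1}(-1)^i\omega_i\sum_{k=k_0}^pG_k(u_i)\le L(W).
\]
The bound $2^{p-k_0+1}-1\le L(W)$ is trivial if $k_0>p$. For $D=0$ we have $k_0=3$, so $L(W)\ge N/4-1$. In general $2^{k_0-1}<2(D+3)\le6(D+1)$, and (\ref{low1}) follows from $2L(W)\ge L(W)+1$.
\end{proof}

Algorithms with the fewest multiplications are far more rigid. We can describe all of them, and none improves on Algorithm II by more than a constant factor.

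\begin{theorem}\label{tw2}
Let $N=2^p$. Every algorithm $W$ for $T_N$ with $p$ nonscalar multiplications satisfies
\[
L(W)\ge N^2/1024 .
\]
\end{theorem}

\begin{proof}
Since $L=L(W)\ge1$, we may assume $p\ge5$. Let $y_1,\ldots,y_p$ be the nonscalar products in the order of computation, and let $\xi_j,g_j$ refer to $y_j$. Put $y_0=x$, $R_j=T_{2^j}$, $V_{-1}=\mathbb R$ and $V_j=\mathrm{span}\{1,y_0,\ldots,y_j\}$. The elements of $V_j$ have degree at most $2^j$.

\medskip\noindent
{\bf Step 1: the form of $W$.} Suppose that $j\ge1$ and $R_j\in V_j$, as is the case for $j=p$. Then $\deg y_j=2^j$. Hence both factors of $y_j$, which lie in $V_{j-1}$, have degree $2^{j-1}$, and so has $y_{j-1}$. Rescaling $y_j$ does not change $g_j$, so we may assume
\[
y_j-R_j\in V_{j-1},\qquad y_j=2(P+Q)(P-Q),
\]
where $P+Q$ and $P-Q$ are multiples of the two factors and have the leading coefficient of $R_{j-1}$. Then $P\in V_{j-1}$ and $Q\in V_{j-2}$. By (\ref{double}),
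\[
2(P-R_{j-1})(P+R_{j-1})=y_j-R_j-1+2Q^2 .
\]
The right side has degree at most $2^{j-1}$, so $P=R_{j-1}+c_j$ with a constant $c_j$. Thus $R_{j-1}\in V_{j-1}$, and the same identity gives $Q^2\in V_{j-1}$. By downward induction, $V_j=\mathrm{span}\{1,R_0,\ldots,R_j\}$ for every $j$.

If $Q$ is not constant, write $Q=aR_{i-1}+B$ with $a\ne0$, $1\le i<j$ and $B\in V_{i-2}$. Then $B(2aR_{i-1}+B)=Q^2-a^2R_{i-1}^2$ lies in $V_{j-1}$. Its degree cannot be strictly between $2^{i-1}$ and $2^i$, so $B$ is constant. Therefore
\begin{equation}\label{form}
y_j=2(R_{j-1}+c_j)^2-2(a_jR_{i-1}+b_j)^2
\end{equation}
with real $a_j,b_j,c_j$. Put $\kappa_j=a_j^2\ge0$. If $a_j\ne0$ we write $i\to j$. If $a_j=0$, all terms involving $i$ are omitted.

\medskip\noindent
{\bf Step 2: propagation of errors.} The polynomials $1,y_0,\ldots,y_p$ are linearly independent, so $f\mapsto\dot f$ extends to a linear map on $V_p$. Expanding (\ref{form}) by (\ref{double}) and applying this map, we get
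\[
\dot y_j=\dot R_j+4c_j\dot R_{j-1}-\kappa_j\dot R_i-4a_jb_j\dot R_{i-1}.
\]
The product rule gives
\[
\dot y_j=4(R_{j-1}+c_j)\dot R_{j-1}-4a_j(a_jR_{i-1}+b_j)\dot R_{i-1}+\xi_jy_j .
\]
Hence $\Delta_j=\dot R_j-4R_{j-1}\dot R_{j-1}$ satisfies $\Delta_j=\kappa_j\Delta_i+\xi_jy_j$. Since $\dot R_0=0$, the error of the output is $\dot R_p=\sum_j\Delta_j\prod_{k=j}^{p-1}4R_k$. Collecting the coefficient of $\xi_j$, we find
\[
g_j=y_jh_j,\qquad h_j=\prod_{k=j}^{p-1}4R_k+\sum_{l:\,j\to l}\kappa_lh_l .
\]
Define numbers $H_p,\ldots,H_1$ by
\begin{equation}\label{H}
H_j=1+\sum_{l:\,j\to l}4^{j-l}\kappa_lH_l\ \ge1 .
\end{equation}
At a point where $R_j=\pm1$ we have $R_k=1$ for all $k>j$. Consequently
\begin{equation}\label{h}
h_j=\begin{cases}4^{p-j}H_j&\mbox{where }R_j=1,\\
4^{p-j}(H_j-2)&\mbox{where }R_j=-1,\ j<p.\end{cases}
\end{equation}

\medskip\noindent
{\bf Step 3: a contradiction.} Suppose that $L<N^2/1024=4^{p-3}/16$.

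Let $j\in\{3,4\}$. Since $\deg(y_j-R_j)\le2^{j-1}\le2^j-3$, Lemma \ref{quad} yields an interior extremum of $R_j$ with $|y_j|\ge1$. It is also an interior extremum of $T_N$, so $|h_j|\le L$ there. As $H_j\ge1$, the first case of (\ref{h}) is impossible. The second gives
\begin{equation}\label{near2}
|H_3-2|\le\tfrac1{16},\qquad|H_4-2|\le\tfrac14 .
\end{equation}

Consider the interior extrema $x_+=0$, $x_-=\cos(\pi/4)$, $x_0=\cos(\pi/8)$ of $T_N$. At these points $R_2=1,-1,0$ and $R_3=1,1,-1$, respectively, while $R_k=1$ for $k\ge4$. If $3\to l$ and $l\ge5$, then (\ref{form}) and (\ref{h}) give
\[
g_l(x_+)+g_l(x_-)-2g_l(x_0)=-4\kappa_l\,4^{p-l}H_l .
\]
Summing over these $l$ and using (\ref{ext}), we obtain $\sum_l4^{3-l}\kappa_lH_l\le\frac1{16}$. Now (\ref{H}) and (\ref{near2}) force $3\to4$ and $\frac78\le\kappa_4H_4/4\le\frac{17}{16}$. Hence
\begin{equation}\label{kappa}
\tfrac{14}9\le\kappa_4\le\tfrac{17}7 .
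\end{equation}

At the same three points $|y_4|\le4^{4-p}L/H_4\le\frac17$. Writing $a,b,c$ for $a_4,b_4,c_4$, this means
\[
|(1+c)^2-(a\pm b)^2|\le\tfrac1{14},\qquad|(1-c)^2-b^2|\le\tfrac1{14}.
\]
It follows that $|4ab|\le\frac17$ and $|4c-a^2|\le\frac17$. By (\ref{kappa}), $b^2<\frac1{1000}$ and $c\le\frac9{14}$. But then $(1-c)^2-b^2>\frac{25}{196}-\frac1{1000}>\frac1{14}$, a contradiction.
\end{proof}

\section{Error analysis}

\subsection{Error analysis of Algorithm V}
We use the familiar representation $T_N(x)=\mathrm{Re}\,z^N$ with $z=e^{\ii\theta}$ (cf. \cite{ah}). To avoid both a square root and a loss of depth, we compute with the matrix
\[
Z=\begin{pmatrix}x&x-1\\x+1&x\end{pmatrix}.
\]
The operations are matrix sums, products by the usual formula, real multiples, and the adjugate $\bar X$, which is formed exactly. A number added to a matrix stands for a multiple of the identity. A matrix product raises the level by one.

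By continuity it suffices to treat $|x|<1$. The similarity with the matrix $\mathrm{diag}(\sqrt{1-x},\sqrt{1+x})$ turns $Z$ into the rotation by $\theta$. Being diagonal, it commutes with all our operations, including their rounding errors. So in the analysis every exact value may be taken to be $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$, which we identify with $a+\ii b$. In particular $Z=z$.

An error matrix $E$ need not have this form, but only
\[
\Pi(E)=\tfrac12(E_{11}+E_{22})+\tfrac{\ii}2(E_{21}-E_{12})
\]
matters. Indeed, $\Pi(AEB)=A\,\Pi(E)B$ for exact values $A,B$, while $\Pi(\bar E)=\overline{\Pi(E)}$ and $\frac12\mathrm{tr}\,E=\mathrm{Re}\,\Pi(E)$. In this subsection $\dot X$ denotes the error after applying $\Pi$. We say that a relative error $\dot X/X=\rho+\ii\eta$ has \emph{type} $(\alpha,\beta)$ if
\[
\rho=O(\alpha),\qquad\eta=O(\beta|x|).
\]
In a product the relative errors of the factors add. The newly committed errors are as follows, for integers $a,b$.
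\begin{description}
\item[(i)] A sum whose exact value is a nonzero real multiple of $z^a$ commits an error of type $(1,|a|)$. The error of $Z$ has type $(1,1)$.
\item[(ii)] The product of $\pm z^a$ and $\pm z^b$ commits an error of type $(1,|a|+|b|)$.
\end{description}
To see this, write $z^a=\ii^ae^{-\ii a\phi}$, where $\sin\phi=x$, so that $|\sin a\phi|\le|a||x|$. Powers of $\ii$ only interchange real and imaginary parts, up to sign, and can be dropped. In (ii), the two products that form the imaginary part are then at most $|a||x|$ and $|b||x|$ in modulus. Thus the imaginary parts of the result and of its new error are $O((|a|+|b|)|x|)$, and their real parts are $O(1)$. Dividing the error by the result gives (ii). In (i), each part of the error is bounded by the same part of the result, and we conclude in the same way.

The next lemma produces an accurate power at the cost of three extra levels. It combines Kahan's compensated summation \cite{kah} with a Newton step towards the unit circle.

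\begin{lemma}\label{power}
For $1\le r\le2^k$, the power $Z^r$ can be computed in $O(k+1)$ operations, at level at most $k+3$, with relative error of type $(1,r)$.
\end{lemma}

\begin{proof}
Put $v_0=-2xZ$, $c_0=0$ and
\[
q_j=v_j^2+2c_j,\qquad v_{j+1}=2v_j+q_j,\qquad c_{j+1}=(2v_j-v_{j+1})+q_j .
\]
In exact arithmetic $c_j=0$, $1+v_j=(-z^2)^{2^j}$ and $|v_j|\le m_j:=2\min(1,2^j|x|)$. Let $\alpha_j=O(m_{j+1})$ be the error committed in the addition that forms $v_{j+1}$. The exact value of $2v_j-v_{j+1}$ is $-v_j^2$, so
\begin{gather*}
\dot q_j=2v_j\dot v_j+2\dot c_j+O(m_j^2),\\
\dot v_{j+1}=2\dot v_j+\dot q_j+\alpha_j,\qquad\dot c_{j+1}=-\alpha_j+O(m_j^2).
\end{gather*}
Hence $\dot c_j=O(m_j)$, and $e_j=\dot v_j+\dot c_j$ satisfies
\[
e_{j+1}=2(1+v_j)e_j+O(m_j^2),\qquad e_0=O(|x|).
\]
Since $|1+v_j|=1$ and $\sum_j2^{-j}m_j^2=O(|x|)$, both $e_j$ and $\dot v_j$ are $O(2^j|x|)$.

Thus $Z$ and the sums $1+v_j$ provide each $\pm Z^{2^i}$, $0\le i\le k$, at level $i$, with relative error of type $(2^i,2^i)$. Multiply those that occur in the binary expansion of $r$, in increasing order, and adjust the sign. By (ii) we get $X=Z^r$, at level at most $k+1$, with relative error $\rho+\ii\eta$ of type $(r,r)$.

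Finally compute $X(3-X\bar X)/2$. The factor $3-X\bar X$ inherits the relative error $-\rho$. So the result has relative error $\ii\eta$, plus new errors of type $(1,r)$.
\end{proof}

By Kraft's inequality for binary trees, factors of levels $h_1,h_2,\ldots$ can be multiplied together at level at most $p$ whenever
\begin{equation}\label{kraft}
\sum_i2^{h_i}\le2^p .
\end{equation}
Below, a power is split into binary powers obtained by repeated squaring, and all the factors of $X$ are multiplied along such a tree.

\medskip\noindent
{\bf Algorithm V.} Let $D=2^p-N$. If $D<16$, compute $X=Z^N$. Otherwise proceed as follows.
\begin{enumerate}
\item Take the largest $n=2^k\le\min(N,D/16)$. Write $N=Mn+r$ with $0\le r<n$.
\item Compute $w=Z^n$ by $k$ squarings.
\item Compute $\hat w=Z^n$ and $\hat t=Z^r$ by Lemma \ref{power}, with $\hat t=1$ if $r=0$.
\item Compute $Y=\hat t\,\bigl(w+M(\hat w-w)\bigr)$ and $X=w^{M-1}Y$.
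\end{enumerate}
In both cases return $\frac12\mathrm{tr}\,X$.

\begin{theorem}\label{tw3}
Let $2\le N\le2^p$. Algorithm V computes $T_N$ in $O(\log N)$ operations and in depth at most $p$. Its stability constant is $O\bigl(2^p/(2^p-N+1)\bigr)$.
\end{theorem}

\begin{proof}
The exact value of $X$ is $Z^N$, and the operation count is clear. If $X$ has relative error $\rho+\ii\eta$, the error of the output is
\[
\rho\cos N\theta-\eta\sin N\theta+O(|\cos N\theta|).
\]
By (\ref{C1}), a relative error of type $(K,KN)$ therefore gives $L=O(K)$.

Let $D<16$. The sum in (\ref{kraft}) is $N$. Written out as a formula in $Z$, the power $Z^N$ contains $N-1$ multiplications, each with an error of type $(1,N)$. So $X$ has relative error of type $(N,N^2)$, and $L=O(N)$, as required.

Let $D\ge16$. The level of $w$ is $k$ and that of $Y$ is at most $k+4$. So the sum in (\ref{kraft}) is at most $(M-1)n+16n\le N+D=2^p$.

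Let $e$ and $\hat e$ be the relative errors of $w$ and $\hat w$. Since the exact value of $\hat w-w$ is zero, $Y$ has relative error $(1-M)e+M\hat e$, plus an error of type $(1,n)$. The factor $w^{M-1}$ inherits $(M-1)e$, so $e$ cancels in $X$. The term $M\hat e$ has type $(M,Mn)$. Written out in $w$ and $Y$, the product $X$ contains $M-1$ multiplications, each with an error of type $(1,N)$. Altogether $X$ has relative error of type $(M,MN)$. Finally,
\[
M\le N/n\le\max(2,32N/D)=O\bigl(2^p/(D+1)\bigr).\qedhere
\]
\end{proof}

Theorems \ref{tw1} and \ref{tw3} together prove (A).

\subsection{Error analysis of Algorithm VI}
Let $N=2^p$ with $p\ge2$, and fix an integer $m$ with $1\le m\le\sqrt p$. The algorithm consists of blocks. A block of length $b$, $1\le b\le m^2$, passes from a value $u\in[-1,1]$ to $T_n(u)$, where $n=2^b$. On the way it computes
\[
y_l=T_{2^l}(u)-1\in[-2,0],\qquad l=1,\ldots,b.
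\]
If $u$ is an interior extremum of $T_n$, there is a unique $j\in\{1,\ldots,b\}$ with $y_j=-2$, and $y_l=0$ for $l>j$. We call $j$ the \emph{index} of $u$.

The correction at the end of a block depends on the index, which we must find without branching and with far fewer than $m^2$ multiplications. We use a two-stage search like that of Fredman and Willard \cite{fw} for the leading bit of a word. Comparisons are replaced by McWeeny's iteration \cite{mcw}.

\begin{lemma}\label{index}
From $y_1,\ldots,y_b$ one can compute, with $O(m\log p)$ nonscalar multiplications, a polynomial $J(u)$ such that $0\le J\le m^2$ on $[-1,1]$ and $|J-j|\le N^{-2}$ at every interior extremum of $T_n$ of index $j$.
\end{lemma}

\begin{proof}
Put $v_l=-y_l$ for $l\le b$, and $v_l=0$ for $l>b$. Let $r$ be the least integer with $2^r\ge8p^2$. Let $\Phi$ be the $r$th iterate of $\sigma(a)=a^2(3-2a)$. The map $\sigma$ takes $[0,1]$ into itself, with $\sigma(a)\le3a^2$ and $\sigma(1-a)=1-\sigma(a)$. So $\Phi$ is within $(3/4)^{2^r}\le e^{-4p}$ of $0$ on $[0,\frac14]$, and of $1$ on $[\frac34,1]$.

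Set $I_0=1$, $I_m=0$ and
\begin{gather*}
I_k=1-\Bigl(1-\frac1{2m^2}\sum_{l>km}v_l\Bigr)^{2^r}\quad(0<k<m),\\
P_k=\frac14\sum_{i=1}^m32^{i-m}v_{km+i},\qquad P=\sum_{k=0}^{m-1}(I_k-I_{k+1})P_k,\\
E_i=(1-P)^{8\cdot32^{m-i}},\qquad J=m\sum_{k=1}^{m-1}I_k+\sum_{i=1}^m\bigl(1-\Phi(E_i)\bigr).
\end{gather*}
All the $E_i$ come from a single chain of $5m-2$ squarings, so the cost is $O(mr)=O(m\log p)$. For $u\in[-1,1]$ the $I_k$ are nonincreasing in $k$. Hence $P$ is a convex combination of the numbers $P_k\in[0,1]$, and $0\le J\le m^2$.

Now let $u$ have index $j=k_*m+i_*$, where $1\le i_*\le m$. Then $I_k=0$ for $k>k_*$. Since $v_j=2$ and $m^2\le p$, we have $I_k\ge1-e^{-8p}$ for $k\le k_*$. So $|P-P_{k_*}|\le e^{-8p}\le32^{-m}$. Also $\frac12\le32^{m-i_*}P_{k_*}\le\frac{16}{31}$, whence
\[
\tfrac14\le32^{m-i_*}P\le1 .
\]
It follows that $E_i\le e^{-2}<\frac14$ for $i\le i_*$, and $E_i\ge\frac34$ for $i>i_*$. Therefore $|J-j|\le m^2e^{-8p}+me^{-4p}\le4^{-p}$.
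\end{proof}

A block receives numbers $s,t$ with exact values $u-1$, $u+1$. It computes
\begin{gather}
y_0=s,\qquad t_0=t,\qquad y_1=2y_0t_0,\qquad t_l=y_l+2\quad(1\le l\le b),\nonumber\\
y_{l+1}=2(y_l-2y_{l-1})(y_l+2t_{l-1})\quad(1\le l<b),\label{rec}\\
d=y_b-2y_{b-1}t_{b-1},\qquad f=t_b-2(y_{b-1}+1)^2,\nonumber\\
Q=b-1-J-\tfrac12y_b,\qquad c=\tfrac12y_bf-Qd,\nonumber
\end{gather}
and returns $s^+=y_b+c$ and $t^+=t_b+c$.

With $R_l=T_{2^l}(u)$, the two factors in (\ref{rec}) are $R_l+1\mp2R_{l-1}$, and by (\ref{double}) their product is $R_l^2-1$. So in exact arithmetic $y_l=R_l-1$, $d=f=c=0$, and the block returns $T_n(u)\mp1$. It uses $b+O(m\log p)$ nonscalar multiplications.

We say that a pair $(s,t)$ has \emph{common error} $e$ if $\dot s=e+\alpha s$ and $\dot t=e+\beta t$ for some $|\alpha|,|\beta|\le3$.

\begin{lemma}\label{block}
Let $u=\cos\vartheta$ and let $(s,t)$ have common error $e$. Then $(s^+,t^+)$ has common error $T_n'(u)e+\gamma$, where
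\[
|\gamma|\le K\bigl(|\sin\vartheta\,\sin n\vartheta|+N^{-2}\bigr),\qquad K=2^{O(m^2+m\log p)}.
\]
\end{lemma}

\begin{proof}
The pair $(s^+,t^+)$ has common error
\[
\dot y_b+\dot c=\dot y_b+\tfrac12y_b\dot f-Q\dot d .
\]
The errors made in computing $J$ do not appear, because $d=0$. Changing $s$ and $t$ by the same amount is a change of $u$, so the contribution of $e$ is $T_n'(u)e$.

Now put $e=0$ and fix $\alpha,\beta$ and all the $\xi_\nu$. The remaining error $\gamma$ is then a polynomial in $u$, of degree at most $2^{b+O(m\log p)}$. On $[-1,1]$ the $y_l$ and $t_l$ are bounded by $2$. Hence $\dot y_b,\dot d,\dot f$ are at most $2^{O(b)}$ in modulus, while $Q=O(m^2)$. By Markov's inequality,
\begin{equation}\label{lip}
|\gamma'(u)|\le2^{O(m^2+m\log p)}\quad\mbox{on }[-1,1].
\end{equation}

We next evaluate $\gamma$ at the points where $T_n(u)=\pm1$. Let $u=\pm1$. Then one of $y_0,t_0$ vanishes together with its error. By induction the same holds for one factor of every $y_l$, $l\ge1$, and hence for $y_l$ itself. So $y_b=\dot y_b=\dot d=0$, and $\gamma=0$.

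Let $u$ be an interior extremum of index $j$. Then $y_{j-1}=-1$, $t_{j-1}=1$, $y_j=-2$ and $t_j=0$. In particular $\dot t_j=\dot y_j$. We claim that
\begin{equation}\label{gamma}
\gamma=(J-j)\,\dot d .
\end{equation}
If $j=b$, then $\dot f=\dot y_b$ and $Q=b-J$, which gives (\ref{gamma}). If $j<b$, then $y_b=0$ and $Q=b-1-J$, so we must show that
\begin{equation}\label{jordan}
\dot y_b=(b-1-j)\,\dot d .
\end{equation}
Both factors of $y_{j+1}$ vanish, so $\dot y_{j+1}=0$. This settles the case $j=b-1$. For $j\le b-2$, (\ref{rec}) gives
\[
\dot y_{j+2}=16\dot y_j,\qquad\dot y_{l+1}=8\dot y_l-16\dot y_{l-1}\quad(l\ge j+2).
\]
Hence $\dot y_l=(l-j-1)4^{l-j}\dot y_j$ for $l>j$, and $\dot d=\dot y_b-4\dot y_{b-1}=4^{b-j}\dot y_j$. This proves (\ref{jordan}). By (\ref{gamma}) and Lemma \ref{index},
\begin{equation}\label{small}
|\gamma(\cos(i\pi/n))|\le2^{O(b)}N^{-2},\qquad i=0,\ldots,n.
\end{equation}

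Finally, take $\vartheta\in[0,\pi]$. Let $\vartheta_*$ be the nearest multiple of $\pi/n$, and put $h=|\vartheta-\vartheta_*|$. Then $h\le\frac\pi2\sin\vartheta$ and $h\le\frac\pi2|\sin n\vartheta|$, so
\[
|\cos\vartheta-\cos\vartheta_*|\le h(\sin\vartheta+h)\le5\,|\sin\vartheta\,\sin n\vartheta| .
\]
Together with (\ref{lip}) and (\ref{small}), this gives the bound on $\gamma$.
\end{proof}

\noindent
{\bf Algorithm VI.} Put $s=2(x-1)(x+1)$ and $t=2x^2$. Apply successive blocks of total length $p-1$, each of length $m^2$ except that the last may be shorter. Return $s+1$, where $(s,t)$ is the last pair.

\begin{theorem}\label{tw4}
Let $N=2^p$, $p\ge2$, and let $m$ be an integer with $1\le m\le\sqrt p$. Algorithm VI computes $T_N$ with $p+O\bigl((p\log p)/m\bigr)$ nonscalar multiplications. Its stability constant is at most $2^{O(m^2+m\log p)}$.
\end{theorem}

\begin{proof}
There are at most $2p/m^2$ blocks, which gives the count. The first pair has exact values $T_2(x)\mp1$ and common error $0$.

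Consider the block that starts from $u=T_{2^k}(x)$, where $k\ge1$. Put $q=N/2^{k+b}$ and $\psi=2^{k+b}\theta$. By Lemma \ref{block} and the chain rule, this block contributes $T_q'(\cos\psi)\,\gamma$ to the last common error. We have
\[
|T_q'(\cos\psi)\sin\psi|=q\,|\sin N\theta|,\qquad|T_q'(\cos\psi)|\le N^2,\qquad|\sin2^k\theta|\le2^k|x| .
\]
So the contribution is at most $K(N|x||\sin N\theta|+1)$ in modulus. By (\ref{C1}) and (\ref{C2}), this is at most $2KC_N(x)$. The error of the output differs from the last common error by at most $7\le7C_N(x)$. There are fewer than $p$ blocks, so $L\le2pK+7$.
\end{proof}

For large $p$ take $m=\lceil\sqrt p/\log p\rceil$. Then Algorithm VI uses $p+O(\sqrt p\,\log^2p)$ nonscalar multiplications and has $L\le N^{O(1/\log^2p)}$. With Theorem \ref{tw2}, this proves (B).

The saving in Algorithm VI is asymptotic, and we report no numerical tests. We do not know the least number of extra multiplications that permits $L=N^{o(1)}$.

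\end{document}
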